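\documentclass[10pt]{extarticle}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{enumproof}
  {\begin{enumerate}[label={\textbf{\arabic*)}}, wide, labelwidth=!, labelindent=0pt]}
  {\end{enumerate}}

\title{AZ-whiteness statistic: a short proof of the Gaussian limit\\ and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The AZ-whiteness test of Zambon and Alippi sums, over the edges of a weighted graph, the signs of the scalar products between node signals. Their main theorem states that the normalized sum is asymptotically standard Gaussian when the signals are independent. As stated, the theorem is false, so it cannot be proved at full strength. We prove its conclusion in every case in which it is true: under the original assumptions, the Gaussian limit holds if and only if null scalar products and $4$-cycles have a vanishing contribution. The proof of convergence consists of one Taylor expansion and one second-moment computation, and it invokes no central limit theorem. It covers weighted graphs, hubs, and multivariate, non-identically distributed signals.
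\end{abstract}

\section{Introduction}

A forecasting model for a sensor network can be assessed by asking whether its residuals are still dependent in space or time. Zambon and Alippi \cite{za22} designed the AZ-whiteness test for this purpose. Given a weighted graph with a random vector $\x_v$ at each node, the test compares a weighted sum of the edge signs $\sign(\x_u^\top\x_v)$ with a Gaussian quantile. The calibration rests on \cite[Th.~1]{za22}, which is restated for multiplex graphs in \cite{za26}.

The argument in \cite{za22} considers the independence of two edge signs at a time, and then applies Lindeberg's theorem, which needs mutual independence. The signs are not mutually independent: for scalar signals, their product around any cycle is $1$. The gap cannot be closed, because on a complete graph with scalar signals all the assumptions hold and the statistic is never below $-1$.

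We therefore keep the original assumptions, determine exactly when the conclusion holds, and prove it by elementary means. Specifically:
\begin{itemize}
\item We exhibit two separate reasons for which the original statement fails, namely $4$-cycles and null scalar products [Section~\ref{sec:counter}].
\item We give a short, self-contained proof of the Gaussian limit with an explicit error bound [Theorem~\ref{th:main}(a)]. The same two lemmas yield the limit under conditions that are also necessary [Theorem~\ref{th:main}(b)].
\item We deduce that, in the absence of null scalar products, the test is correctly calibrated for long time series on any static graph [Section~\ref{sec:temporal}].
\end{itemize}

Section~\ref{sec:related} compares the proof with earlier ones. Section~\ref{sec:static} contains the theorem and the counterexamples, Section~\ref{sec:temporal} adds the time dimension, and Section~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{sec:proof}.

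\section{Related Work}
\label{sec:related}

For scalar signals and unit weights, the AZ statistic is the standardized number of monochromatic edges in a uniform $2$-coloring of the nodes. In that case the right statement is known. Bhattacharya, Diaconis and Mukherjee \cite{bdm} proved, by the method of moments, that the limit is Gaussian exactly when the number of $4$-cycles is $o(|E|^2)$; see also \cite[Prop.~1.10]{bdmm}. Athreya et al.\ \cite[Prop.~3.2]{athreya} recently reproved the convergence in Wasserstein distance. We have not examined that last proof, and it may share ideas with ours.

For general signals, the statistic is a degenerate $U$-statistic of order two. De Jong's theorem \cite{dejong} and its quantitative version \cite{dp} apply when every node carries a vanishing share of the variance. This excludes graphs with large hubs, such as stars, on which the Gaussian limit can nevertheless hold.

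The shortest proof that we know to allow hubs is due to Bhattacharya, Fang and Yan \cite[Sec.~2]{bfy}, again for colorings of unweighted graphs. They sort the nodes by degree, write the statistic as a martingale, bound three sums over subgraphs, and apply a quantitative martingale central limit theorem. Earlier, Fang \cite{fang} had used Stein's method, removing for each edge its endpoint of smaller degree. His Taylor remainders are bounded edge by edge and, as noted in \cite{bfy}, this does not reach the $4$-cycle condition for a fixed number of colors.

We borrow the ordering from \cite{bfy}, the removal of the lighter endpoint from \cite{fang}, and the differential equation for the characteristic function from Stein \cite{stein} and Tikhomirov \cite{tikh}. Variance proxies similar to our $\Gamma$ below are common in Stein's method; see, e.g., \cite{chatterjee}. The simplification comes from adding up the edges assigned to a node \emph{before} taking absolute values. A single Cauchy--Schwarz inequality then makes the remainder small on every graph, and a few lines of calculus replace the martingale limit theorem of \cite{bfy}. Weights and vector signals require no separate argument. We are not aware of an earlier statement of Theorem~\ref{th:main}(b) in this generality.

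\section{Gaussian limit for graph signals}
\label{sec:static}

Let $G$ be a finite graph without self-loops, with node set $V$, edge set $E\neq\emptyset$, and weights $w_e>0$. As in \cite[App.~A]{za22}, we take $G$ undirected: two opposite edges are merged and their weights added, which at most doubles the largest weight. Each node carries a random vector $\x_v\in\R^F$. For $e=\{u,v\}\in E$, put
\[
W_2=\sum_{f\in E}w_f^2,\qquad a_e=\frac{w_e}{W_2^{1/2}},\qquad Y_e=a_e\sign(\x_u^\top\x_v),
\]
with $\sign(0)=0$. Thus $\sum_e a_e^2=1$, and the AZ statistic is
\[
C=\sum_{e\in E}Y_e .
\]
For a subgraph $H$, let $a_H$ and $Y_H$ be the products of $a_e$ and of $Y_e$ over the edges of $H$. The behavior of $C$ is governed by
\[
\delta=\max_{e\in E}a_e,\qquad
\tau=\sum_{e\in E}a_e^2\,\prob(Y_e=0),\qquad
Q=\sum_q a_q,\qquad
\kappa=\sum_q\EE[Y_q],
\]
where $q$ ranges over the $4$-cycles of $G$, not necessarily induced and each counted once. Note that $|\kappa|\le Q$. Limits are taken along a sequence of graphs with $|E|\to\infty$; the laws of the signals, and even $F$, may change along the sequence.

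\begin{theorem}
\label{th:main}
Let $\x_v\ne\mathbf 0$ almost surely for every $v$, and recall the assumptions of \cite[Th.~1]{za22}:
\begin{enumerate}[label=\textnormal{({\bfseries Ass\arabic*})}, leftmargin=2cm]
\item\label{hp:indep} the vectors $\x_v$, $v\in V$, are mutually independent;
\item\label{hp:median} $\EE[\sign(\bar\x^\top\x_v)]=0$ for every $v\in V$ and every fixed $\bar\x\ne\mathbf 0$;
\item\label{hp:weights} the weights are bounded by a constant $w_+$, and $W_2\to\infty$.
\end{enumerate}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Under \ref{hp:indep} and \ref{hp:median}, for every graph and every $\xi\in\R$,
\begin{equation}
\label{eq:bound}
\left|\EE[e^{i\xi C}]-e^{-\xi^2/2}\right|\le \tau+4\sqrt Q+(5+3|\xi|)\sqrt\delta .
\end{equation}
Hence, if \ref{hp:weights} holds as well and $\tau,Q\to0$, then $C$ converges weakly to $\N(0,1)$.
\item Under all three assumptions, $C$ converges weakly to $\N(0,1)$ if and only if $\tau\to0$ and $\kappa\to0$.
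\end{enumerate}
\end{theorem}

The original statement claims convergence under \ref{hp:indep}--\ref{hp:weights} alone. By part (b), the two added conditions exclude only sequences for which that claim is false.

\begin{remark}[Condition on $\tau$]
\label{rem:tau}
We have $\tau=0$ when $F=1$, and also when the signals have densities. For $F>1$, the requirement $\x_v\neq\mathbf 0$ is not enough, since nonzero vectors can be orthogonal.
\end{remark}

\begin{remark}[Conditions on $Q$ and $\kappa$]
\label{rem:Q}
The quantity $Q$ depends only on the weighted graph; for unit weights, it is the number of $4$-cycles divided by $|E|^2$. When $F=1$ we have $Y_q=a_q$, so $\kappa=Q$. Therefore $Q\to0$ characterizes the graph sequences on which the Gaussian limit holds for all admissible signals with $\tau\to0$.
\end{remark}

\begin{remark}[Role of the weights]
Assumption~\ref{hp:weights} is used only through $\delta\le w_+W_2^{-1/2}\to0$.
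\end{remark}

\begin{proof}[Outline of the proof]
Assign each edge to its endpoint of smaller weighted degree. Let $D_v$ be the sum of $Y_e$ over the edges assigned to $v$, and $R_v$ the sum over all edges at $v$. Then $C=\sum_vD_v$, every $D_v$ is small in mean square, and $D_v$ has mean zero given $C-R_v$. Expanding in $R_v$ shows that $C$ is nearly Gaussian when $\Gamma=\sum_vD_vR_v$ is close to $1$ [Lemma~\ref{lem:cf}]. Now $\Gamma$ equals $\sum_eY_e^2$ plus a sum over two-edge paths, and only $4$-cycles matter in the second moment of the latter [Lemma~\ref{lem:paths}]. Appendix~\ref{sec:proof} has all the details.
\end{proof}

\subsection{Counterexamples to the original statement}
\label{sec:counter}

The following examples have unit weights and satisfy \ref{hp:indep}--\ref{hp:weights}. In the first two, $F=1$ and the signals are independent uniform signs $\varepsilon_v$. Both are well known in the theory of quadratic forms \cite[Secs.~1--2]{bdmm}.

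\begin{description}
\item[Complete graph] On $n\ge2$ nodes,
\[
C=\frac{(\sum_v\varepsilon_v)^2-n}{\sqrt{2n(n-1)}}\ge-1,
\]
so $C$ does not converge to $\N(0,1)$.

\item[Two hubs] Join each of the nodes $1,2$ to the same $n$ further nodes. The average degree is below $4$, yet $C=(\varepsilon_1+\varepsilon_2)\sum_{v>2}\varepsilon_v/\sqrt{2n}$ vanishes with probability at least $1/2$.

\item[Disjoint edges] Take $n$ disjoint edges, $F=2$, and independent signals uniform on $\{(\pm1,0),(0,\pm1)\}$. The edge signs are i.i.d.\ with mean $0$ and variance $1/2$, so the limit is $\N(0,1/2)$. Here $Q=0$ and $\tau=1/2$.
\end{description}

For $F>1$, one cannot replace $\kappa$ by $Q$ in part (b). In the graph with two hubs, take $\x_1=(\varepsilon_1,0)$, $\x_2=(0,\varepsilon_2)$, and standard Gaussian vectors at the other nodes. The $2n$ edge signs are then independent and uniform, so the limit is $\N(0,1)$, although $Q\to1/8$.

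\subsection{Graphs on which the limit holds}

Let $\A=(a_{uv})$ be the symmetric matrix of the normalized weights, with zeros outside $E$, and let $\|\A\|$ be its spectral norm. We have $\tr\A^2=2$, and each $4$-cycle gives eight closed walks, so
\begin{equation}
\label{eq:spectral}
8Q\le\tr\A^4\le2\|\A\|^2 .
\end{equation}
If $\Delta$ is the maximum degree, then $\|\A\|\le\Delta\delta$. Under \ref{hp:weights}, it follows that $Q\to0$ whenever $\Delta=o(W_2^{1/2})$. Small degrees are not necessary, since $Q=0$ on every forest.

\section{Gaussian limit for spatio-temporal graph signals}
\label{sec:temporal}

The spatio-temporal test of \cite{za22} evaluates $C$ on a multiplex graph. This consists of $T$ snapshots, together with temporal edges joining consecutive copies of each node. Let $\rho$ be the largest value of $\sum_e a_e^2$ over the edges of a single snapshot.

The spatial part of $\A$ is block diagonal, and each block has Frobenius norm at most $\sqrt{2\rho}$. The temporal part has at most two nonzero entries in each row. Hence $\|\A\|\le\sqrt{2\rho}+2\delta$, and \eqref{eq:spectral} gives
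\[
\sqrt Q\le\sqrt{\rho/2}+\delta .
\]
Under \ref{hp:indep}--\ref{hp:weights}, the Gaussian limit therefore holds when $\tau\to0$ and $\rho\to0$, however dense the snapshots are.

In particular, let a static graph be observed for $T\ge2$ steps, with a common weight on the temporal edges. Then $\rho\le1/T$. Every weight occurs at least $T-1$ times, so $\delta\le(T-1)^{-1/2}$. If $\tau=0$, the right-hand side of \eqref{eq:bound} is $O(T^{-1/4})$ for each $\xi$, uniformly over the graph and over the balance between spatial and temporal weights.

\section{Conclusions}
\label{sec:conclusions}

The Gaussian limit of the AZ statistic fails in the generality originally claimed, and it holds exactly when $\tau$ and $\kappa$ tend to zero. Once the edges are grouped by their lighter endpoint, convergence follows from a Taylor expansion and a second moment. For scalar signals, or signals with densities, observed over a long time on a fixed network, the test needs no change. For few snapshots of a graph that is dense or has overlapping hubs, $Q$ should be checked before Gaussian thresholds are used.

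\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Both parts follow from two lemmas, which we prove after two preliminary observations. Throughout, \ref{hp:indep} and \ref{hp:median} are in force, $a_{uv}=Y_{uv}=0$ when $\{u,v\}\notin E$, and $\|\cdot\|_r$ is the $L^r$ norm.

\paragraph{Centering.}
Since $\x_u\neq\mathbf 0$ almost surely, the two assumptions give
\begin{equation}
\label{eq:center}
\EE\left[Y_{uv}\mid \x_z,\ z\ne v\right]=0 .
\end{equation}
So a product of edge variables has mean zero if some node belongs to exactly one factor. A list of four edges with no such node is of one of three kinds:
\begin{equation}
\label{eq:shapes}
\text{two pairs of equal edges;\quad a triangle with one edge repeated;\quad a $4$-cycle.}
\end{equation}
These correspond to at most two, exactly three, and four distinct edges.

\paragraph{Ordering.}
Let $d_v=\sum_ua_{uv}^2$, so that $\sum_vd_v=2$. Number the nodes $1,2,\dots$ so that $d_1\ge d_2\ge\cdots$, and put $b_v=\sum_{u<v}a_{uv}^2$. Multiplying the bounds $b_v\le v\delta^2$ and $b_v\le d_v\le2/v$ gives
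\begin{equation}
\label{eq:b}
b_v\le\sqrt2\,\delta .
\end{equation}
Define
\[
D_v=\sum_{u<v}Y_{uv},\qquad R_v=\sum_uY_{uv},\qquad\Gamma=\sum_vD_vR_v .
\]
Then $C=\sum_vD_v$. When $D_v^2$ or $R_v^4$ is expanded, only terms whose edges are equal in pairs can have nonzero mean. Hence
\begin{equation}
\label{eq:moments}
\EE[D_v^2]\le b_v,\qquad\EE[R_v^4]\le3d_v^2 .
\end{equation}

\begin{lemma}
\label{lem:cf}
The function $\varphi(\xi)=\EE[e^{i\xi C}]$ satisfies $|\varphi(\xi)-e^{-\xi^2/2}|\le\EE|\Gamma-1|+3|\xi|\sqrt\delta$.
\end{lemma}

\begin{proof}
\begin{enumproof}
\item The variable $C-R_v$ does not involve $\x_v$, so $\EE[D_ve^{is(C-R_v)}]=0$ for real $s$, by \eqref{eq:center}. Therefore
\[
\varphi'(s)=i\sum_v\EE\left[D_v\,(1-e^{-isR_v})\,e^{isC}\right].
\]
Since $|1-e^{-iy}-iy|\le y^2/2$ for real $y$, we get
\[
|\varphi'(s)+s\varphi(s)|\le|s|\,\EE|\Gamma-1|+\frac{s^2}2\sum_v\EE\left[|D_v|R_v^2\right].
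\]
By Cauchy--Schwarz, \eqref{eq:moments} and \eqref{eq:b}, the last sum is at most $\sum_v\sqrt{3b_v}\,d_v\le6\sqrt\delta$.

\item Let $B$ be the claimed bound. For $|s|\le|\xi|$, step 1 shows that the derivative of $e^{s^2/2}\varphi(s)$ has modulus at most $B|s|e^{s^2/2}$. Integrating between $0$ and $\xi$ gives $|e^{\xi^2/2}\varphi(\xi)-1|\le Be^{\xi^2/2}$.\qedhere
\end{enumproof}
\end{proof}

Let $p$ range over the unoriented two-edge paths of $G$, and let $m_p\in\{0,1,2\}$ be the number of ends of $p$ that precede its middle node. Expanding each $D_vR_v$ gives
\begin{equation}
\label{eq:Gamma}
\Gamma=S+P,\qquad S=\sum_eY_e^2,\qquad P=\sum_pm_pY_p .
\end{equation}
Here $0\le S\le1$ and $\EE[S]=1-\tau$, so
\begin{equation}
\label{eq:Gamma-bound}
\EE|\Gamma-1|\le\tau+\|P\|_2 .
\end{equation}
A $4$-cycle $q$ contains four paths $p$, and we write $q\setminus p$ for the path formed by the other two edges.

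\begin{lemma}
\label{lem:paths}
For all coefficients $0\le f_p\le m_p$ and $0\le g_p\le2$,
\[
\bigg|\,\EE\Big[\sum_pf_pY_p\sum_{p'}g_{p'}Y_{p'}\Big]-\sum_q\EE[Y_q]\sum_{p\subset q}f_p\,g_{q\setminus p}\,\bigg|\le17\,\delta .
\]
\end{lemma}

\begin{proof}
The pairs $(p,p')$ that form a $4$-cycle give exactly the subtracted sum. By \eqref{eq:shapes}, two cases remain.
\begin{enumproof}
\item The pairs with $p=p'$ contribute at most $2\sum_pm_pa_p^2\le2\sum_vb_vd_v\le4\sqrt2\,\delta$.

\item The pairs of distinct paths in one triangle contribute, in absolute value, at most $4$ times
\begin{equation}
\label{eq:triangle}
\sum_{u,v,z}a_{uv}\,a_{vz}^2\,a_{zu}\le\delta\tr\A^3\le\delta\,(\tr\A^2)^{3/2}=2\sqrt2\,\delta .
\end{equation}
\end{enumproof}
The total is at most $12\sqrt2\,\delta\le17\delta$.
\end{proof}

\begin{proof}[Proof of part \textnormal{(a)}]
Lemma~\ref{lem:paths} with $f=g=m$ gives $\EE[P^2]\le16Q+17\delta$, so $\|P\|_2\le4\sqrt Q+5\sqrt\delta$. Together with \eqref{eq:Gamma-bound} and Lemma~\ref{lem:cf}, this is \eqref{eq:bound}. Under \ref{hp:weights} we have $\delta\to0$, and weak convergence follows from L\'evy's continuity theorem.
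\end{proof}

\begin{proof}[Proof of part \textnormal{(b)}]
Again $\delta\to0$. All constants implied by $O(\cdot)$ are absolute.
\begin{enumproof}
\item \emph{Sufficiency.} Let $\tau,\kappa\to0$. As in part (a), it is enough to show that $\|P\|_2\to0$. Put
\[
U_j=\sum_{p\,:\,m_p\ge j}Y_p\qquad(j=0,1,2),
\]
so that $P=U_1+U_2$. Since $U_0=\frac12\sum_vR_v^2-S$, the bound \eqref{eq:moments} gives $\|U_0\|_2\le\sqrt3+1<3$.

We apply Lemma~\ref{lem:paths} to $U_1^2$, $U_1U_0$ and $U_2^2$. A $4$-cycle on nodes $v_1<v_2<v_3<v_4$ is determined by the node opposite to $v_1$, and its paths form two complementary pairs. The coefficient $\sum_{p\subset q}f_pg_{q\setminus p}$ is as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Opposite to $v_1$ & Values of $m$ on the two pairs & $U_1^2$ & $U_1U_0$ & $U_2^2$\\
\midrule
$v_2$ & $(0,0),\ (2,2)$ & 2 & 2 & 2\\
$v_3$ & $(0,1),\ (1,2)$ & 2 & 3 & 0\\
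$v_4$ & $(0,2),\ (1,1)$ & 2 & 3 & 0\\
\bottomrule
\end{tabular}
\end{center}
Comparing the last three columns, we obtain
\[
\EE[U_1^2]=2\kappa+O(\delta),\qquad
\EE[U_2^2]=3\,\EE[U_1^2]-2\,\EE[U_1U_0]+O(\delta).
\]
The first identity gives $\|U_1\|_2\to0$. Since $|\EE[U_1U_0]|\le3\|U_1\|_2$, the second gives $\|U_2\|_2\to0$.

\item \emph{Necessity: convergence of moments.} Suppose that $C$ converges weakly to $\N(0,1)$. Burkholder's inequality \cite{burk}, needed only in this step, states that $\|\sum_jM_j\|_6\le K\|(\sum_jM_j^2)^{1/2}\|_6$ for every finite martingale difference sequence $(M_j)$, with $K$ an absolute constant. By the triangle inequality in $L^3$, it implies
\[
\Big\|\sum_jM_j\Big\|_6^2\le K^2\sum_j\|M_j\|_6^2 .
\]
By \eqref{eq:center}, this applies to $(D_v)_v$ with filtration $\sigma(\x_1,\dots,\x_v)$ and, for fixed $v$, to $(Y_{uv})_{u<v}$ with filtration $\sigma(\x_v,\x_1,\dots,\x_u)$. Hence $\|C\|_6^2\le K^4\sum_ea_e^2=K^4$. By uniform integrability, $\EE[C^2]\to1$ and $\EE[C^4]\to3$.

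\item \emph{Necessity: the two conditions.} Distinct edge variables are orthogonal, so $\EE[C^2]=\EE[S]=1-\tau$. Thus $\tau\to0$ and, as $0\le S\le1$, also $\EE[S^2]\to1$. Finally, expand $C^4$ according to \eqref{eq:shapes}, and bound the triangles by \eqref{eq:triangle}:
\[
\EE[C^4]=\Big(3\,\EE[S^2]-2\sum_e\EE[Y_e^4]\Big)+O(\delta)+24\,\kappa .
\]
Since $\sum_e\EE[Y_e^4]\le\delta^2$, we conclude that $\kappa\to0$.\qedhere
\end{enumproof}
\end{proof}

\end{document}
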